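\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fIC}{f_{\mathrm{IC}}}
\newcommand{\fTF}{f_{\mathrm{TF}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formal}{Theorem \ref{theo:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\title{One self-distillation step is enough:\\
a short proof of the risk bound for test-time training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuwataka and Suzuki bounded the prediction risk of a one-layer softmax
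transformer that is pretrained on single-index tasks and then trained at test
time. Their proof passes through Hermite expansions of the attention gradient,
weak recovery, a two-phase analysis of online SGD, and Rademacher complexity.
We give a short, self-contained proof of their theorem, for the same algorithm
and under the same assumptions. A Gaussian change of variables reduces the
attention layer to one function of one real variable. It then becomes visible
that the first test-time gradient step already recovers the feature vector with
polynomially small error. This accuracy is all that the risk requires, so no
convergence analysis of SGD is needed. The resulting bound is stronger than the
original: one of its three terms disappears, and the dependence on the width
$m$ improves from $m^{-1/2}$ to $m^{-1}$.
\end{abstract}

\section{Introduction}
In in-context learning (ICL), a pretrained transformer predicts the label of a
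query from labeled examples in its prompt, with its weights frozen
\citep{brown,garg}. Test-time training (TTT) additionally uses these examples
to update a few weights \citep{sun,akyurek}. \citet{KS} gave a guarantee for
this combination on nonlinear tasks. They consider polynomial single-index
models whose feature vector lies in an unknown $r$-dimensional subspace of
$\R^d$. Their theorem says that the risk approaches the noise level with a
context length governed by $r$, even though the link function changes from
task to task.

The proof is long. It builds on the pretraining analysis of \citet{nishikawa},
expands the attention gradient in Hermite series, and follows an online SGD
trajectory from weak to strong recovery. This leads to the question of this
paper:
\begin{center}
\textit{How much of this analysis does the risk bound need?}
\end{center}

\subsection{Our contribution}
We prove the theorem from Taylor's formula and an elementary concentration
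inequality for i.i.d.\ averages.

\begin{theorem}[Informal]\label{theo:main}
Under the assumptions of \citet{KS}, their algorithm with suitable
hyperparameters has excess risk $\tO(N_4^{-1/2}+m^{-1})$ with probability at
least $0.99$. Here $m$ is the network width and $N_4$ is the number of examples
used to fit the MLP layer.
\end{theorem}

The original bound is $\tO(N_4^{-1/2}+m^{-1/2}+(r^{3/2}/N_3)^{1/2})$, where
$N_3$ is the number of SGD steps. Three observations shorten the proof.
\begin{itemize}[leftmargin=*]
\item \textbf{Attention is one-dimensional.} Up to sampling error, the attention
output is a scalar function $F$ of one projection of the query. Both
pretraining and the first test-time step can be read off from a few Taylor
coefficients of $F$.
\item \textbf{The weak recovery step gives strong recovery.} This step acts as a
power iteration for a nearly rank-one matrix. At the assumed sample sizes, it
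finds the feature vector up to sign with error $\tO(r^{-1/2})$.
\item \textbf{The risk ignores small errors.} For the loss and the noise in the
theorem, a prediction error below the noise level costs nothing. Hence there is
no need to refine the feature vector further.
\end{itemize}

\subsection{Related works}
\paragraph{In-context learning and its theoretical analysis}
\citet{oko} and \citet{nishikawa} studied ICL of single-index models, and
\citet{gu} compared kernel and feature learners on such tasks. The pretraining
scheme below is due to \citet{nishikawa}. So are the facts that it finds the
hidden subspace and that exponentiating the labels lowers the information
exponent, as well as the device of truncating the labels. We prove the versions
that we need. The Gaussian change of variables is known to make infinite-prompt
attention affine for jointly Gaussian tokens \citep{castin}, and
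\citet{boursier} proved concentration of attention and its gradient around the
infinite-prompt limit. Lemma~\ref{lem:attention} is an analogue for
single-index labels.

\paragraph{Test-time training}
\citet{gozeten} analyzed one TTT step for linear transformers, and
\citet{wakayama} took a decision-theoretic view of TTT. The setting and the
algorithm of this paper, including the idea of using the pretrained attention
layer as a teacher, belong to \citet{KS}. We know of no other proof of their
theorem.

\paragraph{Feature learning}
Learning features in one gradient step was studied by \citet{ba} and
\citet{damian}. From the latter we take the cancellation of the initialization
by weight decay and the representation of polynomials by ReLUs with random
biases. For gradient descent viewed as power iteration, see \citet{zhang}.
Lemma~\ref{lem:power} is due to \citet{lee}; we include a short proof.

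\section{Preliminaries and problem settings}
This section recalls the setting of \citet{KS}.

\paragraph{Notations}
We write $\ell=\log d$ and $z_+=\max\{z,0\}$. The variable $Z$ is standard
normal, and $\He_i$ is the $i$-th probabilist's Hermite polynomial. For
matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. For a vector
or matrix, $\tO(\cdot)$ bounds its Euclidean or Frobenius norm. Throughout, $d$
is sufficiently large.

\subsection{In-context learning and test-time training}
An example for a task $f_*$ is a pair $(x,y)$ with
\[
x\sim\mathcal N(0,I_d),\qquad y=f_*(x)+\zeta,\qquad
\zeta\sim\mathrm{Unif}\{-\tau,\tau\},
\]
where $x$ and $\zeta$ are independent. As in \citet[see the proof of
Lemma~F.3]{KS}, the noise level is $\tau=\Theta(1)$. Pretraining uses $T_{pt}$
independent tasks, each with $N_{pt}$ context examples and one query
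$(x^t,y^t)$. The test task supplies four independent groups of examples, of
sizes $N_1,\dots,N_4$. The risk of a trained predictor $f$ is
$\mathcal R_f=\E|f(x)-y|$, where $(x,y)$ is a fresh example of the test task.

\subsection{Single index model}
A task is $f_*(x)=\sigma_*(\inner{\beta}{x})$. The feature vector $\beta$ is
uniform on the unit sphere of a fixed $r$-dimensional subspace. If $\Pi$ is the
orthogonal projection onto this subspace, then $\E[\beta\beta^\top]=\Pi/r$.
The link function is drawn independently of $\beta$ and satisfies
\[
\sigma_*=\sum_{i=Q}^P\frac{c_i}{i!}\He_i\ne0,\qquad
\sum_i c_i^2=O(1)\ \text{a.s.},\qquad |\E c_Q|=\Theta(1),
\]
for constants $1\le Q\le P$. Put $k=2$ if $\sigma_*$ is even and $k=1$
otherwise. This is the general (or generative) exponent
$\mathrm{ge}(\sigma_*)$, the least $i\ge1$ for which some function of
$\sigma_*(Z)$ is correlated with $\He_i(Z)$ \citep{lee}.

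\subsection{Student model}
For a context $(x_i,y_i)_{i\le N}$ and a temperature $\rho$, let
\begin{equation}\label{eq:G}
G(\theta)=\frac{\sum_{i\le N}y_i\,e^{y_i/\rho+\inner{\theta}{x_i}}}
{\sum_{i\le N}e^{y_i/\rho+\inner{\theta}{x_i}}},\qquad\theta\in\R^d .
\end{equation}
With attention matrix $\Gamma$, the attention layer and the transformer output
\[
g(\Gamma,x)=G(\Gamma x/\rho),\qquad
\fIC(\Gamma,x)=\sum_{j=1}^m a_j\bigl(v_j\,g(\Gamma,x)+b_j\bigr)_+
\]
at a query $x$. At test time, the pretrained matrix $\Gamma^*$ is replaced by
$\Gamma_u=\Gamma^*+uu^\top$, and $u\in\R^d$ is trained. The final predictor is
\[
\fTF(x)=\sum_{j=1}^m a_j\bigl(v_j\inner{u}{x}+b_j\bigr)_+ .
\]

\subsection{Training algorithm}
\begin{alg}[\citealp{KS}]\label{alg}
Draw $v\sim\mathrm{Unif}\{\pm1\}^m$, and set $b=0$ and $\Gamma(0)=I_d/\sqrt d$.
\begin{description}[leftmargin=1em]
\item[Pretraining.] With $a=\alpha_{pt}\mathbf 1$ and each task's own context,
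set
\[
\Gamma^*=(1-\eta_{pt}\lambda_{pt})\Gamma(0)-\frac{\eta_{pt}}{2T_{pt}}
\sum_{t}\nabla_\Gamma\bigl(\fIC(\Gamma,x^t)-y^t\bigr)^2\Big|_{\Gamma(0)},
\qquad M=\sqrt r\,\Gamma^* .
\]
\item[Stage I.] Replace each input $x_i$ of groups 1 and 2 by $Mx_i$. Draw
$\xi,w_1,\dots,w_{N_{new}}$ i.i.d.\ from $\mathcal N(0,I_d)$, and put
$u^{(0)}=M\xi/(\sqrt r\|M\xi\|)$. Use group 1 as the context, let
$a=\alpha_1\mathbf 1$, and let $\bar g$ be the average of the
$g(\Gamma^*,w_j)$. Let $u^{(1)}$ be the normalization of
\[
(1-\eta_1\lambda_1)u^{(0)}-\frac{\eta_1}{2N_{new}}M\sum_j
\nabla_u\bigl(\fIC(\Gamma_u,w_j)-g(\Gamma^*,w_j)+\bar g\bigr)^2\Big|_{u^{(0)}} .
\]
\item[Stage II.] Use group 2 as the context and let $a=\alpha_2\mathbf 1$. For
the $t$-th example $(x,y)$ of group 3, let $u^{(t+1)}$ be the normalization of
$u^{(t)}-\frac{\eta_2}{2}M\nabla_u(\fIC(\Gamma_u,x)-y)^2|_{u^{(t)}}$.
\item[Stage III.] Set $u=u^{(N_3+1)}$ and draw
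$b_j\sim\mathrm{Unif}[-\ell^2,\ell^2]$ independently. Output $\fTF$, where $a$
minimizes
$\frac1{2N_4}\sum_{\text{group 4}}(\fTF(x)-y)^2+\frac{\lambda_2}{2}\|a\|^2$.
\end{description}
\end{alg}
To make every step defined, we let the ReLU have derivative $0$ at $0$, and we
let the zero vector normalize to a fixed unit vector.

\section{Background}\label{sec:background}
The formal version of Theorem~1.1 in \citet{KS} has the following hypotheses,
with $k=\mathrm{ge}(\sigma_*^{\mathrm{test}})$ and a constant $\alpha_r>0$:
\begin{equation}\label{eq:hyp}
\begin{gathered}
T_{pt},N_{pt}=\tilde\Omega(r^2d^{Q+2}),\qquad
N_1,N_{new}=\tilde\Omega(r^{k+2}),\qquad r=\Omega(d^{\alpha_r}),\\
m\text{ and all sample sizes are }O(\mathrm{poly}(d)),
\end{gathered}
\end{equation}
together with $N_2=\tilde\Theta(r^2)$. It asserts that there are
hyperparameters for which, with probability at least $0.99$,
\begin{equation}\label{eq:KS}
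|\mathcal R_{\fTF}-\tau|=\tO(N_4^{-1/2})+\tO(m^{-1/2})
+\tO\Bigl(\sqrt{r\sqrt r/N_3}\Bigr).
\end{equation}
In the original proof, Stage~I provides the overlap
$|\inner{\beta}{u^{(1)}}|\ge1/\mathrm{polylog}(d)$. Stage~II then raises the
overlap, and its convergence rate is the source of the last term of
\eqref{eq:KS}.

\section{Main result}
We run Algorithm~\ref{alg} with
\begin{equation}\label{eq:param}
\begin{gathered}
\rho=\ell^{P+2},\qquad
\alpha_{pt}=\alpha_1=\alpha_2=\alpha:=\frac{1}{m\,d^{Q+2}},\qquad
\eta_{pt}=\frac1{\lambda_{pt}}=\frac{\rho\sqrt r}{\alpha m\gamma_{pt}},\\
\eta_1=\lambda_1=1,\qquad 0\le\eta_2\le\frac1{N_3},\qquad
\lambda_2=\frac{m\ell^5}{\sqrt{N_4}} .
\end{gathered}
\end{equation}
The deterministic number $\gamma_{pt}=\tilde\Theta(d^{-(Q-1)/2})$ is defined in
\eqref{eq:gammapt}. None of these choices depends on the data or on the test
task.

\begin{formal}[Formal]
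Fix the test task and assume \eqref{eq:hyp}. Let $N_2,N_3\ge1$ be otherwise
arbitrary. With probability $1-O(1/\log d)$ over the data and the
initialization, the output of Algorithm~\ref{alg} with hyperparameters
\eqref{eq:param} satisfies
\begin{align}
0\le\mathcal R_{\fTF}-\tau&=\tO(N_4^{-1/2}+m^{-1}),\label{eq:main}\\
\E_x\bigl(\fTF(x)-f_*(x)\bigr)^2&=\tO(N_4^{-1/2}+m^{-1}+r^{-1}).\label{eq:mse}
\end{align}
In particular, \eqref{eq:KS} holds with probability at least $0.99$ for all
large $d$.
\end{formal}

The proof is completed in Appendix~\ref{app:proof}. Hidden constants and powers
of $\ell$ depend on the constants in the assumptions and, as in the original
proof, on the test link. We comment on the comparison with \citet{KS}.

\paragraph{(i) The role of Stage II:}
Their theorem leaves $\eta_2$ to be chosen. We take it so small that Stage~II
cannot undo Stage~I, and we obtain $1-|\inner{\beta}{u}|=\tO(1/r)$. For
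comparison, the last estimate of this quantity in the proof of their Lemma~E.3
contains an additive term $\tO(r^{-1/2})$, which is treated there as
negligible.

\paragraph{(ii) Risk and estimation error:}
Since $\frac12(|z-\tau|+|z+\tau|)=\max\{|z|,\tau\}$, every predictor $f$
satisfies
\begin{equation}\label{eq:identity}
\mathcal R_f-\tau=\E_x\bigl(|f(x)-f_*(x)|-\tau\bigr)_+ .
\end{equation}
The right side is the $\tau$-insensitive loss of \citet{vapnik}. It differs
from $\E|f-f_*|$, which appears in the informal summary in the introduction of
\citet{KS}. Their formal theorem and its proof concern $\mathcal R_f-\tau$, as
does \eqref{eq:main}. For the estimation error itself, our claim is
\eqref{eq:mse}.

\subsection{Proof sketch}
\subsubsection{Reduction to one dimension and pretraining}
Weighting a standard Gaussian vector by $e^{\inner{\theta}{x}}$ shifts its mean
to $\theta$, and the label sees only the component of this shift along $\beta$.
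Hence $G(\theta)\approx F(\inner{\beta}{\theta})$ and
$\nabla G(\theta)\approx F'(\inner{\beta}{\theta})\beta$ for a scalar function
$F$ (Appendix~\ref{app:gradient}). The mean pretraining gradient of a task is
therefore close to a multiple of $\beta\beta^\top$. Averaging over tasks shows
that $M$ is close to a multiple of $\Pi$ (Appendix~\ref{app:pretraining}).

\subsubsection{Strong recovery in one step}
For the same reason, the mean update in Stage~I is close to a multiple of
$\beta\beta^\top u^{(0)}$. The assumption $N_1,N_{new}=\tilde\Omega(r^{k+2})$
gives the teacher and the attention gradient a relative error of $\tO(1/r)$.
The random start has correlation about $r^{-1/2}$ with $\beta$, which magnifies
this error only to $\tO(r^{-1/2})$ (Appendix~\ref{app:recovery}).

\subsubsection{Link function adaptation}
Stage~III is a ridge regression in the single variable $\inner{u}{x}$, and its
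regression function $\psi$ is a polynomial. It is analyzed by applying
Chebyshev's inequality to one second-moment matrix (Appendix~\ref{app:mlp}).
The remaining difference $\psi(\inner{u}{x})-f_*(x)$ is almost never as large
as $\tau/2$, so it is negligible in \eqref{eq:identity}.

\section{Conclusion}
The risk bound of \citet{KS} follows from the analysis of two single gradient
steps and a one-dimensional ridge regression. At their sample sizes,
self-distillation alone learns the feature vector.

\paragraph{Future work and limitation}
We do not analyze Stage~II at larger step sizes, where it may help when $N_1$
is smaller than in \eqref{eq:hyp}. Also, the absence of an $r$-dependent term
from \eqref{eq:main} relies on the absolute loss and the two-point noise of the
model. We do not claim that the term $r^{-1}$ can be removed from
\eqref{eq:mse}.

\appendix

\section{Definition of high probability events}
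\begin{definition}
An event holds \emph{with high probability} (w.h.p.) if it fails with
probability $O(d^{-C})$ for every constant $C$. A random scalar, vector or
matrix $X$ has \emph{size} $K$ if
$\|X\|_{L^p}:=(\E\|X\|^p)^{1/p}=\tO(K)$ at $p=c\ell^2$, for every constant
$c\ge1$.
\end{definition}

Polynomially many high probability events hold simultaneously w.h.p., and we
take such union bounds without comment. Sizes multiply, by H\"older's
inequality. A variable of size $K$ is $\tO(K)$ w.h.p., by Markov's inequality.

For $x\sim\mathcal N(0,I_d)$ and $p\ge2$, we have
$\|Ax\|_{L^p}\le\sqrt p\,\|A\|_F$ and
$\|e^{\inner{\theta}{x}}\|_{L^p}=e^{p\|\theta\|^2/2}$. Thus $Ax$ has size
$\|A\|_F$, and $\|Ax\|\le e\ell\|A\|_F$ w.h.p. Also,
$e^{\inner{\theta}{x}}$ has size $1$ if $\|\theta\|\le1/\ell$, and labels have
size $1$.

\begin{lemma}\label{lem:average}
If $X_1,\dots,X_n$ are i.i.d.\ of size $K$, then
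$\frac1n\sum_iX_i=\E X_1+\tO(K/\sqrt n)$ w.h.p.
\end{lemma}
\begin{proof}
Symmetrize with random signs $\epsilon_i$, and apply the inequalities of
Khintchine and Minkowski:
\[
\Bigl\|\sum_i(X_i-\E X_i)\Bigr\|_{L^p}
\le2\Bigl\|\sum_i\epsilon_iX_i\Bigr\|_{L^p}
\le2\sqrt p\,\Bigl\|\sum_i\|X_i\|^2\Bigr\|_{L^{p/2}}^{1/2}
\le2\sqrt{pn}\,\|X_1\|_{L^p}.\qedhere
\]
\end{proof}

\section{Gradient calculation}\label{app:gradient}
Given a link $\sigma_*$, let
$\bar\sigma_*(z)=\sigma_*(z)\mathbf 1\{|z|\le\ell\}$ and
$Y_s=\bar\sigma_*(Z+s)+\zeta$. Define
\[
U(s)=\E[Y_se^{Y_s/\rho}],\qquad V(s)=\E[e^{Y_s/\rho}],\qquad F=U/V .
\]
Since $|Y_s|=O(\ell^P)$, we have $|Y_s|\le\rho$ and $1/e\le V\le e$.

\begin{lemma}\label{lem:profile}
The following hold, with (a) and (b) uniform over the admissible links.
\begin{enumerate}[label=(\alph*),nosep]
\item For each fixed $i\ge0$, the functions $U^{(i)},V^{(i)},F^{(i)}$ are
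$\tO(1)$ on $\R$.
\item $F(0)\ge\tau^2/(2\rho)$ and $F^{(Q)}(0)=c_Q+O(1/\rho)$.
\item $|F^{(k)}(0)|=\tilde\Theta(1)$. If $k=2$, then $F'(0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating the Gaussian density gives
$U^{(i)}(s)=\E[Y_se^{Y_s/\rho}\He_i(Z)]$ and
$V^{(i)}(s)=\E[e^{Y_s/\rho}\He_i(Z)]$. With the quotient rule, this proves (a).

Put $y=\sigma_*(Z)+\zeta$. Each fixed moment of $y$ and of $Y_0$ is $O(1)$, and
$Y_0\ne y$ has probability at most $2e^{-\ell^2/2}$. Taylor's formula for the
exponential therefore gives, for fixed $i$ and $J$,
\begin{equation}\label{eq:taylor}
U^{(i)}(0)=\sum_{n=0}^{J-1}\frac{\E[y^{n+1}\He_i(Z)]}{n!\,\rho^n}+O(\rho^{-J}),
\quad
V^{(i)}(0)=\sum_{n=0}^{J-1}\frac{\E[y^{n}\He_i(Z)]}{n!\,\rho^n}+O(\rho^{-J}).
\end{equation}
In particular, $V(0)=1+O(1/\rho)$ and $U(0)=\E[y^2]/\rho+O(\rho^{-2})$, where
$\E[y^2]\ge\tau^2$. For $i\ge1$, we get $V^{(i)}(0)=O(1/\rho)$ and
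$U^{(i)}(0)=c_i+O(1/\rho)$, with $c_i=0$ for $i<Q$. The quotient rule now gives
(b).

For (c), let $J\ge1$ be the least integer with
$\nu:=\E[\sigma_*(Z)^J\He_k(Z)]\ne0$. It exists by Lemma~\ref{lem:power}. By
the binomial theorem, $\E[y^n\He_k(Z)]$ is $0$ for $n<J$ and $\nu$ for $n=J$.
If $k=2$, then $U,V,F$ are even, so their first derivatives vanish at $0$. For
both values of $k$, \eqref{eq:taylor} thus yields
\[
F^{(k)}(0)=\frac{U^{(k)}(0)-F(0)V^{(k)}(0)}{V(0)}
=\frac{\nu}{(J-1)!\,\rho^{J-1}}+O(\rho^{-J}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:attention}
Fix a task, a matrix $A$, and a vector $\theta$ with $\|\theta\|\le1/\ell$. For
a context of $N=O(\mathrm{poly}(d))$ examples, w.h.p.
\[
G(\theta)=F(\inner{\beta}{\theta})+\tO(N^{-1/2}),\qquad
A\nabla G(\theta)=F'(\inner{\beta}{\theta})A\beta+\tO(\|A\|_FN^{-1/2}).
\]
\end{lemma}
\begin{proof}
W.h.p., every $y_i$ equals
$\bar y_i:=\bar\sigma_*(\inner{\beta}{x_i})+\zeta_i$. On this event
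$G=\hat U/\hat V$, where
\[
\bigl(\hat U(\theta),\hat V(\theta)\bigr)=\frac1N\sum_i(\bar y_i,1)\,
e^{\bar y_i/\rho}\,e^{\inner{\theta}{x_i}-\|\theta\|^2/2}.
\]
The last factor is the density of $\mathcal N(\theta,I_d)$ with respect to
$\mathcal N(0,I_d)$. Hence $\E\hat U(\theta)=U(\inner{\beta}{\theta})$, and
differentiation gives
$\E\nabla\hat U(\theta)=U'(\inner{\beta}{\theta})\beta$. The same holds for
$\hat V$ and $V$. The summands of $\hat U$ and $\hat V$ have size $1$. Those of
$A\nabla\hat U$ and $A\nabla\hat V$ carry the extra factor $A(x_i-\theta)$, of
size $\|A\|_F$. Apply Lemma~\ref{lem:average} to these four averages, and use
the quotient rule with $V\ge1/e$ and Lemma~\ref{lem:profile}(a).
\end{proof}

Let $\mu$ be the fraction of indices $j$ with $v_j=1$. Before Stage~III we have
$b=0$ and $a=\alpha\mathbf 1$, so
\begin{equation}\label{eq:relu}
|\fIC|\le\alpha m\max_i|y_i|,\qquad\text{and}\qquad
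\fIC=\alpha m\mu\,g\quad\text{wherever }g>0 .
\end{equation}
In Appendices~\ref{app:pretraining} and~\ref{app:recovery}, we condition on $v$
and assume $\mu\ge1/4$.

\section{Pretraining}\label{app:pretraining}
\begin{lemma}\label{lem:pretraining}
W.h.p., $\|M-\mu\Pi\|_F=\tO(d^{-1/2})$.
\end{lemma}
\begin{proof}
Let $h=1/(\rho\sqrt d)$. For a given link, $\E[Z^i\sigma_*(Z)]$ is $0$ for
$i<Q$ and $c_Q$ for $i=Q$. Expand $F'$ at $0$ to order $Q-1$, use
Lemma~\ref{lem:profile}(a,b), and average over the link:
\begin{equation}\label{eq:gammapt}
\gamma_{pt}:=\E[Z\sigma_*(Z)F'(hZ)]
=\frac{h^{Q-1}}{(Q-1)!}\bigl(\E[c_Q^2]+O(1/\rho)\bigr)+\tO(h^Q)
=\tilde\Theta(d^{-(Q-1)/2}).
\end{equation}
Write $G_t,F_t$ for the functions of task $t$, and put
$z_t=\inner{\beta^t}{x^t}$. W.h.p.\ $\|hx^t\|\le e\ell/\rho\le1/\ell$, so
Lemma~\ref{lem:attention} applies conditionally on the task and $x^t$. The
attention output at initialization is then
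$G_t(hx^t)=F_t(0)+\tO(d^{-1/2})$, which is positive by
Lemma~\ref{lem:profile}(b). By \eqref{eq:relu} and \eqref{eq:param},
\[
M=\frac{\mu r}{\gamma_{pt}}W,\qquad
W=\frac1{T_{pt}}\sum_t\bigl(y^t-\fIC(\Gamma(0),x^t)\bigr)
\nabla G_t(hx^t)\,(x^t)^\top .
\]
By \eqref{eq:relu} and Lemma~\ref{lem:attention} with $A=I_d$, the $t$-th
summand is w.h.p.
\[
y^tF_t'(hz_t)\,\beta^t(x^t)^\top+\tO\bigl(\alpha m\sqrt d+d/\sqrt{N_{pt}}\bigr).
\]
The leading terms are i.i.d.\ of size $\sqrt d$. Their mean is
$\gamma_{pt}\E[\beta\beta^\top]=\gamma_{pt}\Pi/r$, because the noise and the
part of $x^t$ orthogonal to $\beta^t$ average to zero.
Lemma~\ref{lem:average} and \eqref{eq:hyp} give
$W=\gamma_{pt}\Pi/r+\tO(r^{-1}d^{-Q/2})$. Multiply by $\mu r/\gamma_{pt}$.
\end{proof}

\section{One step gradient descent for strong recovery}\label{app:recovery}
Condition on a matrix $M$ as in Lemma~\ref{lem:pretraining}. Then
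\begin{equation}\label{eq:M}
\|M\|_2\le2,\qquad\|M\|_F\le2\sqrt r,\qquad
M\beta,\ M^\top\beta=\mu\beta+\tO(d^{-1/2}).
\end{equation}
Let $G$ be the function \eqref{eq:G} of the current context \emph{before} its
inputs are multiplied by $M$. After the multiplication, the attention output is
$g(\Gamma_u,w)=G(\theta_u(w))$, where $\theta_u(w)=M^\top\Gamma_uw/\rho$. The
teacher is the case $u=0$. By the chain rule,
\begin{equation}\label{eq:chain}
\rho\,\nabla_u\,g(\Gamma_u,w)=\inner{u}{w}D+\inner{u}{D}w,\qquad
D=M\nabla G(\theta_u(w)).
\end{equation}

\begin{lemma}\label{lem:stage1}
With probability $1-O(1/\ell)$, we have
$\min_\pm\|u^{(1)}\pm\beta\|=\tO(r^{-1/2})$.
\end{lemma}
\begin{proof}
Write $n=N_{new}$, $u=u^{(0)}$ and $\bar u=M\xi$. Until the last paragraph, all
estimates hold w.h.p. Since $r=\Omega(d^{\alpha_r})$, any positive power of $r$
dominates any power of $\ell$.

\emph{Step 1: the teacher and the gradient depend on one coordinate.}
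Define $h>0$ and a unit vector $\tilde\beta$ by
$h\tilde\beta=M^\top M\beta/(\rho\sqrt r)$. By \eqref{eq:M},
$h=\tilde\Theta(r^{-1/2})$ and $\tilde\beta=\beta+\tO(d^{-1/2})$. The variables
$z_j=\inner{\tilde\beta}{w_j}$ are i.i.d.\ standard normal.

Lemma~\ref{lem:average} gives $\|\Pi\xi\|^2=r+\tO(\sqrt r)$, so
$\|\bar u\|=\Theta(\sqrt r)$. Since $\inner{M\beta}{\bar u}=\tO(1)$, it follows
that $\inner{M\beta}{u}=\tO(1/r)$. Also $\inner{u}{w_j}=\tO(r^{-1/2})$. Hence
\[
\inner{\beta}{\theta_0(w_j)}=hz_j,\qquad
\inner{\beta}{\theta_u(w_j)}=hz_j+\rho^{-1}\inner{M\beta}{u}\inner{u}{w_j}
=hz_j+\tO(r^{-3/2}).
\]
Both $\theta_0(w_j)$ and $\theta_u(w_j)$ are independent of the context and
have norm $O(\ell/\rho)\le1/\ell$. We may therefore apply
Lemma~\ref{lem:attention} to them, with $A=M$. Put
$\bar F(z)=F(hz)-\E F(hZ)$. Using also Lemma~\ref{lem:average} for $\bar g$,
\eqref{eq:relu} for $\fIC$, and the bound on $F''$, we obtain
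\begin{equation}\label{eq:relative}
\begin{aligned}
\Delta_j&:=g(\Gamma^*,w_j)-\bar g-\fIC(\Gamma_u,w_j)=\bar F(z_j)+\tO(h^k/r),\\
D_j&:=M\nabla G(\theta_u(w_j))=F'(hz_j)M\beta+\tO(h^{k-1}/r).
\end{aligned}
\end{equation}
Indeed, the two errors are $\tO(N_1^{-1/2}+n^{-1/2}+\alpha m)$ and
$\tO(\sqrt{r/N_1}+r^{-3/2})$, while $N_1,n=\tilde\Omega(r^{k+2})$ and $k\le2$.

Moreover, $g(\Gamma_u,w_j)=F(0)+\tO(r^{-1/2})>0$. By \eqref{eq:relu},
\eqref{eq:chain} and $\eta_1\lambda_1=1$, the vector $u^{(1)}$ is the
normalization of
\[
S=\frac1n\sum_j\Delta_j\bigl(\inner{\bar u}{w_j}MD_j
+\inner{\bar u}{D_j}Mw_j\bigr).
\]

\emph{Step 2: the strength of the signal.}
Let $\kappa=F^{(k)}(0)$. By Taylor's formula and Lemma~\ref{lem:profile}(a,c),
$\bar F(Z)-\kappa h^k\He_k(Z)/k!$ has size $h^{k+1}$, and
$F'(hZ)-\kappa(hZ)^{k-1}$ has size $h^k$. As $\E[Z^k\He_k(Z)]=k!$, we get
\[
\gamma:=\E[Z\bar F(Z)F'(hZ)]=\kappa^2h^{2k-1}+\tO(h^{2k})
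=\tilde\Theta(h^{2k-1}).
\]
Put $q(z)=\bar F(z)F'(hz)/\gamma$. Then $q(z_j)$ has size $1$, and
$\E[q(z_j)w_j]=\tilde\beta$. By \eqref{eq:relative},
$\Delta_jD_j/\gamma=q(z_j)M\beta+e_j$ with $\max_j\|e_j\|=\tO(1/r)$.

\emph{Step 3: averaging.} We now have $S/\gamma=S_1+S_2+S_3$, where
\begin{gather*}
S_1=\frac1n\sum_jq(z_j)\bigl(\inner{\bar u}{w_j}M^2\beta
+\inner{\bar u}{M\beta}Mw_j\bigr),\\
S_2=\frac1n\sum_j\inner{\bar u}{w_j}Me_j,\qquad
S_3=\frac1n\sum_j\inner{\bar u}{e_j}Mw_j .
\end{gather*}
Given $\xi$, the summands of $S_1$ are i.i.d.\ of size $\sqrt r$. Thus $S_1$ is
within $\tO(\sqrt{r/n})=\tO(1/r)$ of its conditional mean
\[
\inner{\xi}{M^\top\tilde\beta}M^2\beta+\inner{\xi}{M^\top M\beta}M\tilde\beta
=2\mu^3\inner{\xi}{\beta}\beta+\tO(d^{-1/2}).
\]
This equality uses \eqref{eq:M} and the independence of $\xi$ and $M$. Each
summand of $S_2$ is $\tO(\sqrt r/r)$. For $S_3$, let
$\Sigma=\frac1n\sum_jMw_j(Mw_j)^\top$. Lemma~\ref{lem:average} gives
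$\Sigma=MM^\top+\tO(r/\sqrt n)$, so $\|\Sigma\|_2\le5$. Pairing $S_3$ with a
unit vector and applying the Cauchy--Schwarz inequality, we find
$\|S_3\|\le\|\Sigma\|_2^{1/2}\max_j|\inner{\bar u}{e_j}|=\tO(r^{-1/2})$.
Altogether,
\[
S/\gamma=2\mu^3\inner{\xi}{\beta}\beta+\tO(r^{-1/2}).
\]

Finally, $\inner{\xi}{\beta}$ is standard normal, so
$|\inner{\xi}{\beta}|\ge1/\ell$ with probability $1-O(1/\ell)$. Normalizing $S$
proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stage2}
W.h.p., $\|u^{(N_3+1)}-u^{(1)}\|=\tO(d^{-2})$.
\end{lemma}
\begin{proof}
W.h.p., all labels in groups 2 and 3 are $\tO(1)$ and all inputs are
$\tO(\sqrt d)$. For every $\theta$, the gradient $\nabla G(\theta)$ is a convex
combination of the vectors $(y_i-G(\theta))x_i$, so it is $\tO(\sqrt d)$. The
MLP layer is $\alpha m$-Lipschitz. By \eqref{eq:relu}, \eqref{eq:M} and
\eqref{eq:chain}, each step adds to a unit vector an increment of norm
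$\tO(\eta_2\alpha md)$. Normalization at most doubles this displacement. Sum
over the steps, using $N_3\eta_2\le1$ and $\alpha m\le d^{-3}$.
\end{proof}

\section{Training MLP layer}\label{app:mlp}
Let $u=u^{(N_3+1)}$. Here we use only that $u$ is a unit vector and that group
4 is independent of $(u,v,b)$. For a fresh example, put $t=\inner{u}{x}$ and
$c=\inner{u}{\beta}$. Then
\[
\psi(t):=\E[y\mid t]=\E_Z\,\sigma_*\bigl(ct+\sqrt{1-c^2}\,Z\bigr)
\]
is a polynomial of degree at most $P$ with coefficients $O(1)$. Let
$\phi(t)=m^{-1/2}((v_jt+b_j)_+)_{j\le m}$.

\begin{lemma}\label{lem:approx}
With probability $1-O(1/\ell)$, there is $\omega\in\R^m$ with
$\|\omega\|=\tO(1)$ and $\E_t(\inner{\omega}{\phi(t)}-\psi(t))^2=\tO(1/m)$.
\end{lemma}
\begin{proof}
Let $B=\ell^2$ and $\chi(t)=t^i$, where $0\le i\le P$. For $|t|\le B$, Taylor's
formula at $-B$ with integral remainder reads
\[
\chi(t)=\chi(-B)+\chi'(-B)(t+B)
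+\E\bigl[4B\,\mathbf 1\{v_1=1\}\chi''(-b_1)\,(v_1t+b_1)_+\bigr].
\]
Since $z_+-(-z)_+=z$ and $b_1$ is symmetric, we also have
$\E[v_1(v_1t+b_1)_+]=t/2$ and $\E[b_1(v_1t+b_1)_+]=B^2/6$. Hence
$\chi(t)=\E[\pi(v_1,b_1)(v_1t+b_1)_+]$ on $[-B,B]$, for some function
$\pi=\tO(1)$.

Put $\omega_\chi=m^{-1/2}(\pi(v_j,b_j))_j$, which has norm $\tO(1)$. For
$|t|\le B$, the error $\inner{\omega_\chi}{\phi(t)}-\chi(t)$ has mean zero and
variance $\tO(1/m)$. For $|t|>B$ it is at most $\tO(1)\,|t|^P$, and this
Gaussian tail contributes $O(1/m)$ to the mean square. By Markov's inequality,
with probability $1-O(1/\ell)$ over $(v,b)$, all $P+1$ monomials have mean
square error $\tO(1/m)$. This event does not involve $u$. On it, take the
linear combination of the $\omega_\chi$ that corresponds to $\psi$.
\end{proof}

\begin{lemma}\label{lem:ridge}
With probability $1-O(1/\ell)$, we have
$\E_x(\fTF(x)-\psi(t))^2=\tO(N_4^{-1/2}+m^{-1})$.
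\end{lemma}
\begin{proof}
Condition on $(u,v,b)$. Let $L(\omega)=\E(\inner{\omega}{\phi(t)}-y)^2$, and
let $\hat L$ be its empirical version on group 4. With
$\lambda=\lambda_2/m=\ell^5/\sqrt{N_4}$, we have
$\fTF=\inner{\hat\omega}{\phi(t)}$, where $\hat\omega$ minimizes
$\hat L(\omega)+\lambda\|\omega\|^2$.

Both losses are quadratic forms in $(\omega,-1)$. Their matrices are the
population and empirical second moments of $\Phi=(\phi(t),y)$. Since
$\E\|\Phi\|^4=O(\ell^8)$, Chebyshev's inequality shows that these matrices
differ by at most $\lambda$ in Frobenius norm, with probability
$1-O(\ell^{-2})$. Then $|L(\omega)-\hat L(\omega)|\le\lambda(1+\|\omega\|^2)$
for all $\omega$, and so
\[
L(\hat\omega)\le\hat L(\hat\omega)+\lambda(1+\|\hat\omega\|^2)
\le\hat L(\omega)+\lambda(1+\|\omega\|^2)
\le L(\omega)+2\lambda(1+\|\omega\|^2).
\]
Take $\omega$ from Lemma~\ref{lem:approx}, and use the identity
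$L(\cdot)=\E(\inner{\cdot}{\phi(t)}-\psi(t))^2+\E(\psi(t)-y)^2$.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{app:proof}
\begin{proof}
Choose $s\in\{\pm1\}$ to minimize $\delta=\|su-\beta\|$. The function
$\sigma_*(st)$ depends only on $t$, and $\psi(t)=\E[f_*(x)\mid t]$. For each
fixed $p\ge1$, Jensen's inequality, the mean value theorem and H\"older's
inequality give
\begin{equation}\label{eq:bias}
\|f_*-\psi\|_{L^p}\le2\|f_*-\sigma_*(st)\|_{L^p}=O(\delta).
\end{equation}
Next, $(z-\tau/2)_+\le(2/\tau)^{p-1}z^p$ for $z\ge0$. Hence
\eqref{eq:identity} and Lemma~\ref{lem:ridge} imply that, with probability
$1-O(1/\ell)$,
\begin{align*}
0\le\mathcal R_{\fTF}-\tau
&\le\E\bigl(|\fTF-\psi|-\tau/2\bigr)_++\E\bigl(|\psi-f_*|-\tau/2\bigr)_+\\
&\le\frac2\tau\,\E(\fTF-\psi)^2+O(\delta^p)
=\tO(N_4^{-1/2}+m^{-1})+O(\delta^p).
\end{align*}
On the same event, \eqref{eq:bias} gives
$\E(\fTF-f_*)^2=\tO(N_4^{-1/2}+m^{-1})+O(\delta^2)$.

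If $m\le\ell$, both claims follow from $\delta\le2$. If $m>\ell$, Hoeffding's
inequality gives $\mu\ge1/4$ with probability at least $1-e^{-\ell/8}$.
Lemmas~\ref{lem:pretraining}, \ref{lem:stage1} and~\ref{lem:stage2} then show
that $\delta=\tO(r^{-1/2})$ with probability $1-O(1/\ell)$, which proves
\eqref{eq:mse}. Since $r=\Omega(d^{\alpha_r})$ and $m=O(\mathrm{poly}(d))$, a
large enough constant $p$ gives $\delta^p\le1/m$. This proves \eqref{eq:main}.
\end{proof}

\section{Additional lemma}
\begin{lemma}[\citealp{lee}]\label{lem:power}
Let $\sigma_*$ be a nonconstant polynomial, with $k=2$ if it is even and $k=1$
otherwise. Then $\E[\sigma_*(Z)^J\He_k(Z)]\ne0$ for some integer $J\ge1$.
\end{lemma}
\begin{proof}
Write $\sigma_*=A+B$, where $A$ has the parity of $k$ and $B$ has the opposite
parity. Then $A$ is nonconstant. Changing the sign of $\sigma_*$ if necessary,
we may assume $A(z)\to+\infty$ as $z\to+\infty$. Let $\varphi$ be the standard
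normal density. For odd $J$,
\[
\E[\sigma_*(Z)^J\He_k(Z)]
=\int_0^\infty\bigl((A+B)^J+(A-B)^J\bigr)\He_k\,\varphi\,dz .
\]
Choose $R\ge1$ with $A\ge0$ on $[R,\infty)$. As $J\to\infty$, the integral over
$[0,R]$ is $O(C^J)$ for some $C>0$. On $[R,\infty)$ we have $\He_k\ge0$, and
the binomial theorem gives $(A+B)^J+(A-B)^J\ge2A^J\ge0$. Since $A\ge2C$ on a
half-line, the integral over $[R,\infty)$ is at least a positive constant times
$(2C)^J$. The total is therefore positive for large odd $J$.
\end{proof}

\end{document}
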